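\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\HanE}{E_{\mathrm{Han}}}
\newcommand{\comE}{E_{\mathrm{com}}}
\newcommand{\truncE}{E_{\mathrm{tr}}}
\newcommand{\ts}{\tilde s}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\tk}{\tilde\kappa}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{On the Optimality of Quantization for Binary Distributed\\ Hypothesis Testing with Two Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
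Two agents compress correlated binary vectors at a common rate, and a decision maker must tell two correlations of opposite signs apart. We determine the best Stein exponent over all codes in two regimes: (1) at all sufficiently high rates, for every such pair with a nonzero null correlation, and (2) at every rate, when the null correlation is weak and the alternative is no stronger. Both regimes include testing a correlation against its negative. Han's quantization scheme with binary symmetric test channels, combined with truncation, is optimal. It follows that for weak correlations the largest gain of arbitrary codes over linear codes tends to $0.63\%$.
\end{abstract}

\section{Introduction}

Agents $\mathsf A$ and $\mathsf B$ observe uniformly distributed binary vectors $X^n$ and $Y^n$. Under hypothesis $\mathcal H=i\in\{0,1\}$, the coordinate pairs are independent and have correlation $\rho_i$. Each agent sends a message of rate $R$ to a decision maker, who sees nothing else. How should the messages be chosen to maximize the Stein exponent $E(R)$?

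Distributed hypothesis testing goes back to Ahlswede and Csisz\'ar~\cite{AC} and Han~\cite{Han}. Han's quantization scheme gives an exponent $\HanE$, which can sometimes be improved by binning~\cite{SHA} or by linear codes~\cite{HK}. Matching converses are rare. When the decision maker sees $Y^n$ itself, they are known for testing against independence~\cite{AC}, against conditional independence~\cite{RW} and against dependence~\cite{WW}. When both observations are compressed, even testing against independence is equivalent to the multi-letter biclustering problem~\cite{PPM}; see~\cite{Pic} for recent results on its single-letter version.

Girish, Cung and Telatar~\cite{GCT} studied the two-encoder problem for correlations of opposite signs. They conjectured that truncation is the best linear code, and later proved this~\cite{CGT}. They also observed that truncation is beaten by the concave envelope $\comE$ of Han's exponent with binary symmetric test channels, and their experiments suggested that no other test channel does better. This leaves open whether some other code beats $\comE$, and hence how much linear codes lose. We know of no published result that determines $E(R)$ for $-1<\rho_1<0<\rho_0<1$ at any rate strictly between zero and one bit. Our results are as follows.
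\begin{itemize}
\item[1.] If $\rho_0\rho_1\le0$, $\rho_0\neq0$ and $|\rho_0|,|\rho_1|<1$, then $E(R)=\HanE(R)$ on an interval of rates ending at one bit (Theorem~\ref{thm:high}).
\item[2.] If, in addition, $|\rho_1|\le|\rho_0|$ and $|\rho_0|$ is below an absolute constant, then $E(R)=\comE(R)$ at every rate (Theorem~\ref{thm:weak}).
\item[3.] In the second regime, the largest ratio between $E(R)$ and the best linear exponent tends to $1.0063\ldots$ as $\rho_0\to0$ (Corollary~\ref{cor:linear}).
\end{itemize}
The first two statements are exact equalities, but we do not compute their thresholds. The case $\rho_0=0$, and strong correlations at low rates, are not covered.

The proof gives the decision maker an auxiliary sequence that makes the agents independent under $\mathcal H=1$, as in Rahman and Wagner~\cite{RW}. Such a bound is normally loose, because the agents could save rate by binning against that sequence. We place the sequence so close to $X^n$ that its correlation with $Y^n$ still changes sign between the hypotheses. The sign change yields a penalty on any binning by $\mathsf B$. After the roles of the agents are exchanged, these penalties outweigh the savings.

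Our one-sided couplings are adapted from Wu and Watanabe~\cite{WW}. That oppositely aligned biases are extremal is familiar from reverse small-set expansion~\cite{Yu}. The Csisz\'ar sum identity was applied to two encoders in~\cite{CW}. High-resolution and weak-dependence regimes are also where two-terminal binary source coding has recently been solved~\cite{CSX}.

\section{Preliminaries and Problem Setup}

\subsection{Codes and exponents}

Bits take values in $\{\pm1\}$ and logarithms are natural, so one bit is the rate $\ln2$. We have $\sfP^i(x,y)=(1+\rho_ixy)/4$. Replacing $Y$ by $-Y$ if necessary, we assume throughout that
\[
-1<\rho_1\le0<\rho_0<1 .
\]
Let $d(r\|r')$ be the divergence between signs with means $r$ and $r'$, and put
\[
\phi(r)=d(r\|0),\qquad \varphi(a)=\phi(\sqrt a)=\sum_{j\ge1}\frac{a^j}{2j(2j-1)} .
\]
Thus $\phi''(r)=1/(1-r^2)$, $\varphi'(a)=\artanh(\sqrt a)/(2\sqrt a)$ and $2a\varphi''(a)=\frac1{2(1-a)}-\varphi'(a)$.

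A code consists of a function $U$ of $X^n$ and a function $V$ of $Y^n$. We let $E(R)$ be the supremum of the type-II error exponents achievable when each message takes at most $e^{nR+o(n)}$ values and the type-I error tends to zero. Put
\[
\calE=D(\sfP^0_{UV}\|\sfP^1_{UV}),\qquad \bar R=\frac{I(U;X^n)+I(V;Y^n)}{2n}.
\]
By data processing, if $\calE\le n(c+\lambda\bar R)$ for all codes, where $\lambda\ge0$, then $E(R)\le c+\lambda R$.

\begin{fact}[Han's exponent~\cite{Han}]\label{fact:han}
Let $\sfP^i_{UXYV}$ be obtained from $\sfP^i_{XY}$ by passing $X$ and $Y$ through independent binary symmetric channels (BSCs) of correlation $t$. At rate $R=\phi(t)$,
\[
E(R)\ge\HanE(R):=\min_\pi D(\pi\|\sfP^1_{UXYV}),
\]
where $\pi$ has the same $UX$, $VY$ and $UV$ marginals as $\sfP^0_{UXYV}$.
\end{fact}
Time sharing gives $E\ge\comE$, the upper concave envelope of $\HanE$.

\subsection{Posterior means}

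Let $Y_\beta^n$ be the output of a BSC of correlation $\beta$ with input $Y^n$. Define
\[
M_i(\beta)=\E[Y_i\mid V,Y_\beta^{i-1}],\qquad N_V(\beta)=\sum_i\E[M_i(1)^2-M_i(\beta)^2].
\]
Degrading the conditioning of a posterior mean decreases the expectation of every convex function of it. We use this form of Jensen's inequality often.

\begin{lemma}[Cost of side information]\label{lem:side}
Let $Z^n$ be the output of a memoryless channel with input $Y^n$ that can be degraded to $Y^n_\beta$. Suppose that $m=\E[Y|Z]$ has a symmetric law and $|m|\le m_0<1$. Put $\Phi(r)=\E\phi(mr)$, $B_i=\E[Y_i|V,Y^{i-1},Z_{i+1}^n]$ and $K=\sum_i\E\phi(B_i)-I(V;Y^n)$. Then
\begin{gather}
K\le\sum_i\E[\Phi(B_i)-\Phi(M_i(\beta))],\label{eq:K1}\\
\frac12\sum_i\E[B_i^2-M_i(1)^2]\le K\le\frac{m_0^2}{2(1-m_0^2)^2}\,N_V(\beta).\label{eq:K2}
\end{gather}
\end{lemma}
\begin{proof}
The chain rule gives $K=\sum_i\E[\phi(B_i)-\phi(M_i(1))]$, and the lower bound follows from $\phi''\ge1$. By the Csisz\'ar sum identity~\cite[Lemma~7]{CK},
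\[
K=\sum_iI(Y_i;Z_{i+1}^n|V,Y^{i-1})=\sum_iI(Z_i;Y^{i-1}|V,Z_{i+1}^n)=\sum_i\E\Phi(B_i)-I(V;Z^n).
\]
Also $I(V;Z^n)=\sum_i\E\Phi(\E[Y_i|V,Z^{i-1}])\ge\sum_i\E\Phi(M_i(\beta))$, which proves \eqref{eq:K1}. Split the difference in \eqref{eq:K1} at $M_i(1)$. Since $\Phi''\le m_0^2\phi''$ and $\Phi''\le m_0^2/(1-m_0^2)$, we get $K\le m_0^2K+\frac{m_0^2}{2(1-m_0^2)}N_V(\beta)$.
\end{proof}

Every bound below has a \emph{mirror image}, obtained by exchanging the agents and reversing the order of the coordinates. This leaves $\calE$ unchanged. We write $N_U$ for the mirror image of $N_V$.

\section{An upper bound for arbitrary codes}

\subsection{The auxiliary sequence}

Fix $t\in(0,1)$ and write $T=t^2$. Choose $s\in(0,1)$ and $\kappa\in(0,1]$ with $s\kappa>|\rho_1|$, and put $\gamma=\rho_1/s$. Under $\mathcal H=1$, extend each pair to a Markov chain $X-S-Y'-Y$ of BSCs with correlations $s$, $\gamma/\kappa$ and $\kappa$. Suppose that $t',\nu\in(-1,1)$ solve
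\begin{equation}\label{eq:ring}
t=\frac{t'(1+\nu\rho_1)}{1+\nu\rho_1t'^2},\qquad \rho_0T=\frac{\nu+\rho_1t'^2}{1+\nu\rho_1t'^2},
\end{equation}
and define
\[
\ts=\frac{s+\nu\gamma}{1+\nu\rho_1},\qquad \tg=\frac{\gamma+\nu s}{1+\nu\rho_1},\qquad \tk=\frac{\kappa+\nu\rho_1/\kappa}{1+\nu\rho_1}.
\]
Under $\mathcal H=0$, let the triples $(X_i,Y_i,S_i)$ be i.i.d.\ with law
\[
Q(x,y,z)=\tfrac18(1+\rho_0xy+\ts xz+\tg yz).
\]
We call the parameters \emph{admissible} if $Q>0$ and $0<\tg\le\min\{\ts,\tk\}$, and we assume this throughout the section. In particular, $\tg>0\ge\gamma$. Information quantities refer to $Q$ unless marked otherwise.

Let $W_i=(Y^{i-1},X_{i+1}^n,S^{i-1},S_{i+1}^n)$ and
\[
A_i=\E[X_i|U,W_i],\qquad B_i=\E[Y_i|V,W_i].
\]
Thus $B_i$ is the posterior mean of Lemma~\ref{lem:side} for $Z=(X,S)$, and $A_i$ is its counterpart for $U$, with $Z=(Y,S)$ and the order reversed. Call the corresponding costs $K_B$ and $K_A$. Let $B_i'$ be the posterior mean of Lemma~\ref{lem:side} for $Z=Y_{\tk}$.

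Given $W_i$, the triple $(X_i,Y_i,S_i)$ has law $Q$, and $U$ and $V$ are outputs of independent channels with inputs $X_i$ and $Y_i$. Both $A_i$ and $B_i$ have conditional mean zero. Let $\E^\otimes$ denote the expectation in which, given $W_i$, they are drawn independently from their conditional laws. Then $I(U;V|W_i,S_i)=\E^\otimes\Gamma(A_i,B_i)$, where
\[
\Gamma(u,v)=\frac12\sum_{z=\pm1}(1+\rho_0uv+\ts uz+\tg vz)\ln\frac{1+\rho_0uv+\ts uz+\tg vz}{(1+\ts uz)(1+\tg vz)} .
\]
This function is analytic on $[-1,1]^2$ and $\Gamma(-u,-v)=\Gamma(u,v)$. Hence $\Gamma(u,v)=\Gamma_e(u^2,v^2)+uv\,\Gamma_o(u^2,v^2)$ with $\Gamma_e$ and $\Gamma_o$ analytic. For independent zero-mean $A,B$ and any $a,b\in[0,1]$,
\begin{equation}\label{eq:odd}
|\E[AB\,\Gamma_o(A^2,B^2)]|\le\|\partial_1\partial_2\Gamma_o\|_\infty\,\E|A^2-a|\;\E|B^2-b|,
\end{equation}
because functions of one argument can be subtracted from $\Gamma_o$ without changing the left side.

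\subsection{Splitting the divergence}

For $|\beta|,|m|<1$ and $|m'|\le1$, let $\Theta_\beta(m,m')$ be the least conditional divergence from a BSC of correlation $\beta$ among binary channels that turn an input of mean $m'$ into an output of mean $m$. Lagrange duality gives
\begin{equation}\label{eq:dual}
\Theta_\beta(m,m')=\max_h\Big\{hm-m'\artanh(\beta\tanh h)-\tfrac12\ln(\cosh^2h-\beta^2\sinh^2h)\Big\}.
\end{equation}
The second derivative of the objective in $h$ is minus an average of variances of signs, so it lies in $[-1,0)$. Therefore $\Theta_\beta$ is convex and analytic. The maximizer satisfies $\partial_mh\ge1$, and $\partial_{m'}h\ge0$ if $\beta\le0$. Define the even convex functions
\[
\vartheta_A(r)=\Theta_s(\ts r,r),\qquad \vartheta_B(r)=\Theta_{\gamma/\kappa}(\tg r,\tk r),\qquad \vartheta_0(r)=\Theta_\kappa(\tk r,r),
\]
with $\vartheta_0=0$ if $\kappa=1$. They all vanish at zero. If $h(r)$ is the maximizer for $\vartheta_B(r)$, then $\vartheta_B=\vartheta_1+\vartheta_2$, where
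\[
\vartheta_1(r)=\int_0^r\tg\,h(u)\,du,\qquad \vartheta_2(r)=\int_0^r\tk\artanh\Big(\frac{|\gamma|}{\kappa}\tanh h(u)\Big)du .
\]
Since $h$ is odd and $h'\ge\tg$, both parts are even and convex, and $\vartheta_1''\ge\tg^2$. Finally, put
\[
F(a)=\Gamma_e(a,a)+(\vartheta_A+\vartheta_B+\vartheta_0)(\sqrt a).
\]

\begin{lemma}[A split that is tight for quantization]\label{lem:split}
Every code satisfies
\begin{equation}\label{eq:split}
\calE\le I(U;V|S^n)+\sum_i\E\big[\vartheta_A(A_i)+\vartheta_0(B_i')+\vartheta_1(M_i(\tg))+\vartheta_2(M_i(\tk))\big].
\end{equation}
Moreover, $F(T)\le\HanE(\varphi(T))$.
\end{lemma}
\begin{proof}
Let $D_V(\tilde\beta\|\beta)$ be the divergence between the laws of $(V,Y^n_{\tilde\beta})$ and $(V,Y^n_\beta)$, and define $D_U$ likewise. Under $\mathcal H=1$ the messages are independent given $S^n$. Revealing $S^n$ therefore gives
\[
\calE\le I(U;V|S^n)+D_U(\ts\|s)+D_V(\tg\|\gamma).
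\]

We first use a backward coupling, as in~\cite[Theorem~5]{WW}. Let $b_i(V,Y^{i-1},Z_{i+1}^n)$ be the posterior mean of $Y_i$ when $Z=Y_{\tilde\beta}$. Starting from $(V,Y^n)$, generate $Z_n,\dots,Z_1$ in turn, obtaining $Z_i$ from $Y_i$ through the channel that attains $\Theta_\beta(\tilde\beta b_i,b_i)$. If $(V,Y^i,Z_{i+1}^n)$ has the same law as for $Z=Y_{\tilde\beta}$, then so does $(V,Y^{i-1},Z_i^n)$. By induction and data processing,
\[
D_V(\tilde\beta\|\beta)\le\sum_i\E\,\Theta_\beta(\tilde\beta b_i,b_i).
\]
This gives $D_V(\tk\|\kappa)\le\sum_i\E\vartheta_0(B_i')$. With Jensen's inequality, it also gives $D_U(\ts\|s)\le\sum_i\E\vartheta_A(A_i)$.

Next, given $V$, generate pairs $(Y_i',S_i)$ in increasing order. Give $Y_i'$ the mean $\tk M_i(\tk)$, computed from $(V,Y'^{i-1})$, and give $S_i$ the mean $\tg M_i(\tg)$, computed from $(V,S^{i-1})$. Join them by the channel that attains $\Theta_{\gamma/\kappa}$. Then $(V,Y'^n)$ and $(V,S^n)$ have the laws of $(V,Y_{\tk}^n)$ and $(V,Y_{\tg}^n)$. With $f(u,v)=\Theta_{\gamma/\kappa}(\tg u,\tk v)$, data processing gives
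\[
D_V(\tg\|\gamma)\le D_V(\tk\|\kappa)+\sum_i\E f(M_i(\tg),M_i(\tk)).
\]
We do not control the joint law of the two arguments. However, $\tg>0\ge\gamma$ implies $\partial_1\partial_2f\ge0$. The function $\vartheta_1(u)+\vartheta_2(v)-f(u,v)$ vanishes at $u=v$, and its $u$-derivative $\partial_1f(u,u)-\partial_1f(u,v)$ has the sign of $u-v$. So it is nonnegative, and \eqref{eq:split} follows.

For the last claim, place single letters $U,X,S,Y',Y,V$ on a cycle with edge weights $t',s,\gamma/\kappa,\kappa,t',\nu$. Let $\pi$ be proportional to the product of the factors $1+cxx'$, one for each edge of weight $c$ with endpoints $x,x'$. If the two arcs between two nodes have weight products $c_1$ and $c_2$, the correlation of the nodes is $(c_1+c_2)/(1+c_1c_2)$. By \eqref{eq:ring}, $\pi$ meets the constraints of Fact~\ref{fact:han}, and
\[
\E_\pi[US]=t\ts,\qquad\E_\pi[VS]=t\tg,\qquad\E_\pi[VY']=t\tk .
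\]
Since $\ln(\pi/\sfP^1)$ is a sum of functions of $(U,X)$, $(V,Y)$ and $(U,V)$, its mean is the same under every feasible law. Thus $\pi$ attains Han's minimum. The chain rule and convexity now give
\[
\HanE(\varphi(T))\ge I_\pi(U;V|S)+D(\pi_{S|UX}\|\sfP^1_{S|X})+D(\pi_{S|VY'}\|\sfP^1_{S|Y'})+D(\pi_{Y'|VY}\|\sfP^1_{Y'|Y}),
\]
where the divergences are averaged under $\pi$. The last three terms are at least $\vartheta_A(t)$, $\vartheta_B(t)$ and $\vartheta_0(t)$. The first equals $\Gamma_e(T,T)$, because a law of three signs that is invariant under a global flip is determined by its pairwise correlations.
\end{proof}

\subsection{The two-encoder term}

Define
\[
D=\sum_iI(Y_i;X_{i+1}^n|V,Y^{i-1},S^n),\qquad J=\max_{x,z}\frac12\Big|\ln\frac{Q(x|Y=1,S=z)}{Q(x|Y=-1,S=z)}\Big| .
\]
Since $S_i$ is independent of $(V,Y^{i-1},X_{i+1}^n,S_{i+1}^n)$ given $Y_i$, we have $D\le K_B$.

\begin{lemma}[Reduction to one letter]\label{lem:two}
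\begin{itemize}
\item[(a)] For each $\eta>0$ there is $\tau_1>0$, depending only on $\eta$ and a lower bound on $Q$, such that
\[
I(U;V|S^n)\le\sum_i\E^\otimes\Gamma(A_i,B_i^\sharp)+\eta D .
\]
Here $B^\sharp=B$ if $B^2\ge1-\tau_1$, and otherwise $B^\sharp$ is a random sign with mean $B$.
\item[(b)] Let $k(b)=1.08\,(\sqrt{1-b}-0.245)_+^2$. If $J$ and $\tg$ are below an absolute constant, then
\[
I(U;V|S^n)\le\sum_i\E^\otimes\big[\Gamma(A_i,B_i)+k(B_i^2)\,\Gamma_e(A_i^2,1)\big]+0.075\,D .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Fix $i$, and write $Y=Y_i$, $G=(Y^{i-1},S^n)$ and $H=X_{i+1}^n$, so that $(G,H)=(W_i,S_i)$. Put $I_\bullet=I(Y;H|\bullet,G)$. Since $Y$ and $H$ are independent given $G$,
\[
I(U;Y|G)-I(U;Y|V,G)=I(U;V|G,H)+I_{UV}-I_U-I_V .
\]
Summed over $i$, the left side is $I(U;V|S^n)$, and $I_V$ sums to $D$. It remains to bound $I_{UV}$.

Condition on $(V,G,H)$ and put
\[
r=\E[Y|V,G],\qquad r^+=\E[Y|V,G,H]=\frac{B_i+\tg S_i}{1+\tg B_iS_i},\qquad\tau=1-r^2.
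\]
Thus $I_V=\E\,d(r^+\|r)$. Outcomes with $\tau=0$ contribute nothing to $I_{UV}$, so assume $\tau>0$. Let $\Lambda(U)$ and $\Lambda^+(U)$ be half the log-likelihood ratio of $U$ between $Y=1$ and $Y=-1$, given $G$ and given $(G,H)$ respectively. Both are at most $J$ in magnitude. Let $P_y$ be the law of $U$ given $Y=y$ and $(G,H)$. Bars and norms denote means and $L^2$ norms under $(P_1+P_{-1})/2$. With respect to this law, $P_y$ has density $1+y\tanh\Lambda^+$.

Put $\xi=\Lambda^+-\Lambda$. Given $U$, the natural parameters of the posteriors of $Y$ with and without $H$ are bounded and differ by $\xi$. Hence
\begin{equation}\label{eq:IU}
I_U\ge c\,\E\|\xi\|^2,
\end{equation}
where $c>0$ depends only on a lower bound on $Q$, and $c\to1/2$ as $J,\tg\to0$.

Let $q_\theta(y)\propto(1+ry)e^{\theta y}$. This law has variance at most $\tau e^{2|\theta|}$. For any choice of $v=v(r)\in[0,1]$, the law $q_{v\Lambda}$ depends only on $(U,V,G)$. So $I_{UV}\le\E\delta$, where
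\[
\delta=\E\Big[\ln\frac{Q(Y|U,V,G,H)}{q_{v\Lambda}(Y)}\,\Big|\,V,G,H\Big].
\]
Apply Bayes' rule, and drop the divergence between the laws of $U$ under the priors $r^+$ and $r$, which enters with a minus sign. This gives
\[
\delta\le d(r^+\|r)+\sum_y\frac{1+r^+y}2\,g(y),\qquad g(y)=\E_{P_y}\ln\frac{q_{\Lambda^+}(y)}{q_{v\Lambda}(y)} .
\]
Put $\zeta=\Lambda^+-v\Lambda$. With $r$ in place of $r^+$, the sum is an average of $D(q_{\Lambda^+}\|q_{v\Lambda})$, and so is at most $\frac12\tau e^{3J}\|\zeta\|^2$. The logarithm in $g$ equals $\zeta(y-m)$ for some $m=m(U)\in[-1,1]$. Therefore the slope $g_1=(g(1)-g(-1))/2$ satisfies $|g_1|\le|\bar\zeta|+J\|\zeta\|$. Bounding $(r^+-r)g_1$ by the Donsker--Varadhan inequality, we obtain
\begin{equation}\label{eq:delta}
\delta\le(1+\eta)\,d(r^+\|r)+\frac\tau2\Big(e^{3J}\|\zeta\|^2+\frac{g_1^2}{\eta}\,e^{2|g_1|/\eta}\Big).
\end{equation}

\paragraph{Part (a).} For $v=1$ we have $\zeta=\xi$. So there is $\tau_0>0$ such that, if $\tau\le\tau_0$, the last term of \eqref{eq:delta} is at most $c\|\xi\|^2$. For $\tau>\tau_0$ take $v=0$. Then $\delta$ equals $d(r^+\|r)$ plus the mutual information of $U$ and $Y$ at the given $(V,G,H)$. If $B_i^2\ge1-\tau_1$ with $\tau_1$ small, that information is at most the entropy of a sign of mean $r^+$, which is at most $\eta\,d(r^+\|r)$. By \eqref{eq:IU}, the excess of $I_{UV}$ over $I_U+(1+\eta)I_V$ is thus at most the contribution to $I(U;Y|V,G,H)$ of the event $B_i^2<1-\tau_1$. Adding this contribution to $I(U;V|G,H)$ amounts to appending $Y$ to $V$ on that event, which replaces $B_i$ by $B_i^\sharp$.

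\paragraph{Part (b).} Take $v=\min\{1,1/(4\sqrt\tau)\}$ and $\eta=1/14$, and let $L=(1-v)\|\Lambda^+\|$. Since $\tanh\Lambda^+$ has mean zero, $|\overline{\Lambda^+}|\le J\|\Lambda^+\|$. We have $\zeta=(1-v)\Lambda^++v\xi$ and $\tau v^2\le1/16$. Up to an error $O(J)(L^2+\|\xi\|^2)$, twice the last term of \eqref{eq:delta} is therefore at most
\[
\tau\big(L+v\|\xi-\bar\xi\|\big)^2+15\tau v^2\bar\xi^{\,2}\le\tfrac{15}{14}\tau L^2+\tfrac{15}{16}\|\xi\|^2 .
\]
The terms in $\|\xi\|^2$ are covered by \eqref{eq:IU}. As $L=0$ unless $\tau>1/16$, what remains of the last term of \eqref{eq:delta} is at most
\[
\big(\tfrac{15}{14}+O(J)\big)\big(\sqrt\tau-\tfrac14\big)_+^2\cdot\tfrac12\|\Lambda^+\|^2 .
\]
If $\sqrt\tau>\sqrt{1-B_i^2}+0.005$, then $d(r^+\|r)$ exceeds an absolute constant. The remainder is $O(J^2)$, so it is below $(0.075-\frac1{14})d(r^+\|r)$. Otherwise $\sqrt\tau-\frac14\le\sqrt{1-B_i^2}-0.245$.

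Finally, $\frac12\|\Lambda^+\|^2$ is $1+O(J+\tg)$ times the mutual information of $U$ and $Y$ at the given $(G,H)$. The average of that information over $S_i$ is $\E[\Gamma_e(A_i^2,1)|W_i]$. Given $W_i$, the law of $(V,S_i)$ is within a factor $1+\tg$ of the product of its marginals. Since $15/14<1.08$, part (b) follows.
\end{proof}

\section{Best codes at high rates}

\begin{theorem}[Quantization is optimal at high rates]\label{thm:high}
For all $-1<\rho_1\le0<\rho_0<1$ there is $R_0<\ln2$ such that $E(R)=\HanE(R)$ for $R_0\le R\le\ln2$.
\end{theorem}
\begin{proof}
The case $R=\ln2$ is Stein's lemma. At $t=1$, the system \eqref{eq:ring} has the nondegenerate solution $t'=1$, $\nu=(\rho_0-\rho_1)/(1-\rho_0\rho_1)$. Since $\rho_0>0$, we have $\nu>|\rho_1|$. Fix $s<1$ with $\nu s^2>|\rho_1|$, and take $\kappa=1$. Then $\ts>\tg>0$ and $Q(x,y,z)=\sfP^0(x,y)\sfP^1(z|x,y)>0$. By the implicit function theorem, the parameters are admissible for all $t<1$ near $1$, and they converge as $t\to1$. Constants below do not depend on $t$.

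Put $\psi_A(a)=\Gamma_e(a,T)+\vartheta_A(\sqrt a)$ and $\psi_B(b)=\Gamma_e(T,b)+\vartheta_B(\sqrt b)$. Mutual information is convex in the channel, so each summand is a convex function of $\sqrt a$ or $\sqrt b$ that is nonnegative and vanishes at zero. We have $\vartheta_B(1)\ge\tg^2/2$. Also $\Gamma_e(1,1)=I(X;Y|S)$ is bounded away from zero, because $\nu\ne0$. Hence there is $c_1>0$ such that $\psi_A',\psi_B'\ge2c_1$ near $1$, and such that $\psi_A(a)$ and $\vartheta_B(\sqrt a)$ lie at least $2c_1(T-a)$ below their values at $T$ when $a<T$. The multipliers
\[
\lambda_A=\psi_A'(T)/\varphi'(T),\qquad\lambda_B=\psi_B'(T)/\varphi'(T),\qquad\lambda=\lambda_A+\lambda_B
\]
are positive and tend to zero as $t\to1$.

\paragraph{One letter.} Fix $\tau_1>0$. We claim that, for $t$ near $1$, all independent zero-mean $A,B\in[-1,1]$ satisfy
\begin{equation}\label{eq:claim}
\E\big[\Gamma(A,B^\sharp)+\vartheta_A(A)+\vartheta_B(B)-\lambda_A\phi(A)-\lambda_B\phi(B)\big]\le F(T)-\lambda\varphi(T).
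\end{equation}
Let $\Sigma_A(a)=\psi_A(T)-\psi_A(a)-\lambda_A(\varphi(T)-\varphi(a))$. Define $\Sigma_B$ likewise, with $\Gamma_e(T,b)$ replaced by $\Gamma_e(T,1)$ when $b<1-\tau_1$. Put $x=\E|A^2-T|$ and $y=\E|B^2-T|$. For $1-T\le\tau_1/2$, passing to $B^\sharp$ does not increase $y$. By \eqref{eq:odd} and a bound on $\partial_1\partial_2\Gamma_e$, the left side of \eqref{eq:claim} minus the right side is at most
\begin{equation}\label{eq:gap}
C_1xy-\E\Sigma_A(A^2)-\E\Sigma_B(B^2).
\end{equation}

Let $\chi(u)=\int_0^u\min\{c_1,C_1z\}\,dz$. We show that both functions $\Sigma$ satisfy $\Sigma(a)\ge\chi(|a-T|)$. Since $\varphi''/\varphi'\to\infty$ at $1$, there is $a_0\in[1-\tau_1,1)$, independent of $t$, such that on $[a_0,1)$ we have $\psi'\ge2c_1$ and the ratio $p=\varphi'/\psi'$ satisfies $(\ln p)'\ge C_1/c_1$. There $\Sigma'(a)=\psi'(a)(p(a)/p(T)-1)$ has the sign of $a-T$, and its magnitude is at least
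\[
2c_1\big(1-e^{-C_1|a-T|/c_1}\big)\ge\min\{c_1,C_1|a-T|\}.
\]
Integrating gives the bound on $[a_0,1]$. For $a<a_0$ we have $\Sigma(a)\ge2c_1(T-a)-o(1)\ge c_1(T-a)$ as $t\to1$.

If $x,y\le c_1/C_1$, Jensen's inequality bounds \eqref{eq:gap} by $C_1(xy-x^2/2-y^2/2)\le0$. Otherwise $\E|A|$ or $\E|B|$ is bounded away from $1$. By data processing and convexity, the left side of \eqref{eq:claim} is then at most
\[
\Gamma_e(1,1)\,\E|A|+\vartheta_A(1)+\vartheta_B(1)\,\E|B|\le F(1)-c_2
\]
with $c_2>0$, while the right side is $F(1)-o(1)$. This proves \eqref{eq:claim}.

\paragraph{All letters.} Write $N_U,N_V$ for $N_U(\tg),N_V(\tg)$. Since $\tk=1$ and $\vartheta_1''\ge\tg^2$,
\[
\sum_i\E\big[\vartheta_1(M_i(\tg))+\vartheta_2(M_i(1))\big]\le\sum_i\E\vartheta_B(B_i)-\tfrac12\tg^2N_V .
\]
By \eqref{eq:K2}, $K_A\le CN_U$ and $D\le K_B\le CN_V$. Fix $\eta>0$ with $C\eta<\tg^2/4$ for all $t$ near $1$, and take $\tau_1$ from Lemma~\ref{lem:two}(a). Combine that lemma with \eqref{eq:split}, and apply \eqref{eq:claim} for each value of each $W_i$:
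\[
\calE\le n\big(F(T)-\lambda\varphi(T)\big)+\lambda_AI(U;X^n)+\lambda_BI(V;Y^n)+C\lambda_AN_U+\big(C\lambda_B-\tfrac14\tg^2\big)N_V .
\]
Average this bound with its mirror image. The coefficient of $N_U+N_V$ is then $\frac12(C\lambda-\tg^2/4)$, which is negative for $t$ near $1$. Hence $\calE\le n(F(T)+\lambda(\bar R-\varphi(T)))$. This gives $E(\varphi(T))\le F(T)\le\HanE(\varphi(T))$, and Fact~\ref{fact:han} gives equality.
\end{proof}

\section{Best codes for weak correlations}

\begin{theorem}[Truncated quantization is optimal for weak correlations]\label{thm:weak}
There is an absolute constant $\rho^*>0$ such that, if $0\le-\rho_1\le\rho_0\le\rho^*$, then $E(R)=\comE(R)$ for all $0\le R\le\ln2$. More precisely, $E$ is linear on an interval $[0,R_*]$ and equals $\HanE$ on $[R_*,\ln2]$.
\end{theorem}

The proof uses one explicit inequality in two real variables, Lemma~\ref{lem:num}, which is proved in Section~\ref{sec:num}. By the power series of $\varphi$, the equation $T\varphi'(T)=2\varphi(T)$ has a unique root in $(0,1)$, and the root is simple. Call it $T_\infty=0.98131\ldots$, and put $\lambda_\infty=T_\infty^2/\varphi(T_\infty)\approx1.45180$.

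\begin{proof}
Let $\Delta=\rho_0-\rho_1$, so that $-\frac12\le\rho_1/\Delta\le0$. Take
\[
s^2=\sigma=0.55,\qquad\kappa=\sqrt\Delta,\qquad T\in[0.98,1).
\]

\paragraph{Expansions.} The implicit function theorem at $\rho_0=\rho_1=0$ solves \eqref{eq:ring} with $\nu=\Delta T+O(\Delta^3)$. Consequently
\[
\ts=s+O(\Delta^2),\qquad\tk=\kappa+O(\Delta^{3/2}),\qquad\tg=\gamma+\Delta Ts+O(\Delta^3),\qquad J=O(\Delta).
\]
Since $\sigma T>1/2$, the parameters are admissible for small $\Delta$. From now on, we measure $\calE$, $D$, $\Gamma$, $F$ and the functions $\vartheta$ in units of $\Delta^2/2$. We have $\rho_0-\ts\tg=\Delta(1-\sigma T)+O(\Delta^3)$, and \eqref{eq:dual} gives $h(r)=(\tg-\gamma)r+O(\Delta^2)$. As $\Delta\to0$, it follows that
\begin{gather*}
\Gamma_e(a,b)=w(a)\,b+o(1),\qquad w(a):=\frac{(1-\sigma T)^2a}{1-\sigma a},\\
\vartheta_B(r)=\sigma T^2r^2+o(1),\qquad\vartheta_1(r)=T(\sigma T+\rho_1/\Delta)\,r^2+o(1),
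\end{gather*}
and that $\vartheta_A$, $\vartheta_0$ and $\partial_1\partial_2\Gamma_o$ are $o(1)$. Let $\Phi$ be the function of Lemma~\ref{lem:side} for the channel $X\to(Y,S)$. Then $\Phi(r)=\phi(sr)+o(1)$. All these functions are analytic in their arguments and in $(T,\sqrt\Delta,\rho_1/\Delta)$, up to and including $T=1$. The expansions are therefore uniform and may be differentiated, both in the (squared) arguments and in $T$.

Set
\[
\lambda=F'(T)/\varphi'(T),\qquad\alpha=1.03/\lambda_\infty\approx0.7095,\qquad\lambda_A=\alpha\lambda,\qquad\lambda_B=(1-\alpha)\lambda,
\]
where $F$ is differentiated with the parameters held fixed. We have $F(T)=T^2+o(1)$ and $F'(T)=2T+o(1)$. So there is $T_*=T_\infty+o(1)$ at which $F(T)=\lambda\varphi(T)$. We will show that, for every $T\in[T_*,1)$ and every code,
\begin{equation}\label{eq:goal}
\calE\le n\big(F(T)+\lambda(\bar R-\varphi(T))\big).
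\end{equation}
With Lemma~\ref{lem:split}, this gives $E=\HanE$ at rates above $R_*=\varphi(T_*)$. At $T=T_*$ it gives $E(R)\le R\,\HanE(R_*)/R_*$, which time sharing achieves for $R\le R_*$.

\paragraph{A convex majorant.} Define
\[
\omega_T(r)=\vartheta_B(r)-0.036\,r^2-\lambda_A\Phi(r),
\]
and write $\omega_*=\omega_{T_*}$. Let $\ell_t$ be the tangent line to $\omega_*$ at $t$. Up to $o(1)$, we have $\omega_*''(r)=0.9873-0.5665/(1-\sigma r^2)$. So $\omega_*''$ decreases on $[0,1]$ and lies in $(-0.275,0)$ on $[0.98,1]$. Direct evaluation gives $\ell_t(1/2)<0.049<\omega_*(1/2)$. Hence $\ell_t-\omega_*$ changes sign exactly once on $[0,1]$, at a point $r_1>1/2$ to the left of the inflection point of $\omega_*$. It follows that $\max\{\omega_*(r),\ell_t(|r|)\}$ is convex.

Dots will denote derivatives in $T$. Put $q=-\dot\lambda$. Up to a factor $1+o(1)$,
\[
q=\frac1{2(1-T)\varphi'(T)^2}-\frac3{\varphi'(T)} .
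\]
This expression increases on $[0.98,1)$ and exceeds $11.7$ at $0.98$, so $q\ge11$. In particular, $\dot\omega_T=2\sigma Tr^2+\alpha q\Phi+o(1)$ is convex. Therefore
\[
\bar\omega_T(r)=\omega_T(r)+\big(\ell_t(|r|)-\omega_*(r)\big)_+
\]
is convex. It lies above $\omega_T$ and agrees with it to first order at $t$.

\paragraph{Reduction to two variables.} Let $\varepsilon=o(1)$ bound $|\partial_1\partial_2\Gamma_o|$ for all $T$, and define
\begin{multline*}
\calL_T(a,b)=\Gamma_e(a,b)+k(b)\Gamma_e(a,1)+\varepsilon(a-b)^2+\mu(a-b)+(\vartheta_A+\lambda_A\Phi)(\sqrt a)\\
+(\vartheta_0+\bar\omega_T)(\sqrt b)+0.036\,b-\lambda_A\varphi(a)-\lambda_B\varphi(b).
\end{multline*}
Choose $\mu$ so that $\partial_a\calL_T(T,T)=0$. Then
\[
\mu=(2\alpha-1)T-\alpha\lambda\sigma\varphi'(\sigma T)+o(1),
\]
which increases with $T$ and is about $0.049$ at $T_*$. Near $a=T$, the function $\calL_T(a,a)$ agrees to first order with $F(a)-\lambda\varphi(a)$. So $(T,T)$ is a critical point, with value $F(T)-\lambda\varphi(T)$. We claim that
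\begin{equation}\label{eq:max}
\calE\le n\big(\lambda\bar R+\max_{[0,1]^2}\calL_T\big).
\end{equation}

Start from \eqref{eq:split} and Lemma~\ref{lem:two}(b), and subtract $\lambda_AI(U;X^n)+\lambda_BI(V;Y^n)$. By \eqref{eq:odd}, centered at the conditional means given $W_i$, the odd part of $\Gamma$ contributes at most $\varepsilon\,\E^\otimes(A_i^2-B_i^2)^2$. Write $N_V=N_V(\tg)$. Three terms are bounded by multiples of $N_V$.
\begin{itemize}
\item The channel $Y\to(X,S)$ has $m_0=O(\Delta)$. So \eqref{eq:K2} gives $K_B=o(1)N_V$ and $\sum_i\E[B_i^2-M_i(\tg)^2]=(1+o(1))N_V$.
\item By \eqref{eq:K2} for $Z=Y_{\tk}$, we have $\sum_i\E\vartheta_0(B_i')\le\sum_i\E\vartheta_0(M_i(1))+o(1)N_V$. We may then replace $M_i(1)$ by $B_i$.
\item By the Csisz\'ar sum identity, $D$ is the normalized sum of the terms $I(X_i;Y^{i-1}|V,X_{i+1}^n,S^n)$. If $Y_i$ has posterior mean $r$ before $S_i$ is revealed, then afterwards $X_i$ has mean $(\ts S_i+\rho_0r)/(1+\tg rS_i)$. This is $\pm s+o(1)$, and its $r$-derivative is $(1+o(1))\Delta(1-\sigma T)$. The conditioning includes $(V,S^{i-1})$, so
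\[
D\le\Big(\frac{(1-\sigma T)^2}{1-\sigma}+o(1)\Big)\sum_i\E[B_i^2-M_i(\tg)^2]\le0.474\,N_V .
\]
\end{itemize}
Since $0.075\cdot0.474<0.036$, their total is at most $0.036\sum_i\E[B_i^2-M_i(\tg)^2]$. Also $T(\sigma T-\frac12)>0.038$, so $\vartheta_1(r)-0.036r^2$ is convex. We may therefore evaluate it at $M_i(\tk)$ in place of $M_i(\tg)$.

Next, bound $K_A$ by \eqref{eq:K1} with $\beta=\tk$, and add the mirror image of the whole inequality. For each agent, the terms in $M_i(\tk)$ combine to $\E\omega_T(M_i(\tk))\le\E\bar\omega_T(B_i)$. Finally, the channel $Y\to(X,S)$ is a degraded BSC of correlation $\ts$, since its $m_0$ is below $\ts$. So each agent's posterior mean of type $B$ has no larger second moment than its posterior mean of type $A$. Over the two inequalities, the terms $\mu(A_i^2-B_i^2)$ thus have nonnegative total expectation, and we may add them. This proves \eqref{eq:max}. It remains to show that $\calL_T$ is largest at $(T,T)$.

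\paragraph{The case $T=T_*$.} Write $\calL_*=\calL_{T_*}$ and $p_*=(T_*,T_*)$. As $\Delta\to0$, $\calL_*$ converges uniformly to the function $\calL_\infty$ of Section~\ref{sec:num}. Near $(0,0)$ and $(T_\infty,T_\infty)$, it converges together with two derivatives. By Lemma~\ref{lem:num}, $\calL_\infty$ is negative away from these two points. It has negative partial derivatives at the first point and a negative definite Hessian at the second. Since $\calL_*(0,0)=0$, and $p_*$ is a critical point with value zero, we get $\calL_*\le0$ for small $\Delta$.

\paragraph{The case $T>T_*$.} We use a monotonicity argument in the manner of Topkis~\cite{Top}. The formula for $\mu$ gives $0.249q\le\dot\mu\le0.42+0.252q$. The function $m(b)=b+k(b)$ satisfies $m\le1$ and $0.18\le m'\le1$. Further, $-0.508\le\frac{d}{dT}(1-\sigma T)^2\le0$ and $\varphi'\ge1/2$. Up to $o(q)$, these bounds give
\begin{align*}
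\partial_a\dot\calL_T&\ge-\frac{0.508}{(1-\sigma)^2}+0.249q>0.02q,\\
\partial_b\dot\calL_T&\ge-\frac{0.508}{1-\sigma}-(0.42+0.252q)+2\sigma T+\frac{1-\alpha+\alpha\sigma}2\,q-0.14>0.03q .
\end{align*}
The term $-0.14$ comes from $(\ell_t-\omega_*)_+$. Its $T$-derivative is zero for $r<r_1$, jumps upward at $r_1$, and then equals $|\omega_*''(t)|(t-r)/(2t)$. Thus $\calL_T-\calL_*$ is nondecreasing in each variable. Moreover, $\partial_a\partial_b\calL_*=w'm'+o(1)>0$. For any $p\in[0,1]^2$, with coordinatewise maximum $\vee$ and minimum $\wedge$, we conclude that
\[
\calL_T(p)-\calL_T(p\vee p_*)\le\calL_*(p)-\calL_*(p\vee p_*)\le\calL_*(p\wedge p_*)-\calL_*(p_*)\le0 .
\]

It therefore suffices to maximize over $[0.98,1]^2$. On this square, the function $G(a,b)=\calL_T(a,b)+\lambda_A\varphi(a)+\lambda_B\varphi(b)$ is smooth, with $|G_{aa}|\le2.8$, $|G_{ab}|\le1.1$ and $|G_{bb}|\le0.2$. Its gradient at $(T,T)$ is $2T(\alpha,1-\alpha)+o(1)$, so $G_a,G_b\ge1/2$ throughout the square. Since $\varphi''/\varphi'\ge8.8$ on $[0.98,1)$, the matrix
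\[
\nabla^2G-\operatorname{diag}\Big(G_a\frac{\varphi''(a)}{\varphi'(a)},\ G_b\frac{\varphi''(b)}{\varphi'(b)}\Big)
\]
is negative definite. This says that $G$, and hence $\calL_T$, is concave in the coordinates $(\varphi(a),\varphi(b))$. Its critical point $(T,T)$ is therefore a maximum, which proves \eqref{eq:goal}.
\end{proof}

\section{Comparison with linear codes}

For correlations of opposite signs, truncation to $k$ coordinates dominates, in the Blackwell order, every pair of linear codes whose smaller rank is $k$~\cite[Theorem~1]{CGT}. The best linear exponent is therefore $\truncE(R)=R\,d(\rho_0\|\rho_1)/\ln2$. Theorems~\ref{thm:high} and~\ref{thm:weak} show that, in their regimes, the gap between $\comE$ and $\truncE$ found in~\cite{GCT} is the entire loss from linearity. For weak correlations this loss is small.

\begin{corollary}[The price of linearity]\label{cor:linear}
As $\rho_0\to0$ with $0\le-\rho_1\le\rho_0$,
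\[
\max_{0<R\le\ln2}\frac{E(R)}{\truncE(R)}\longrightarrow\lambda_\infty\ln2=1.0063\ldots
\]
The maximum is attained at every $R\le R_*$, and $R_*$ tends to $0.9569\ldots$ bits.
\end{corollary}
\begin{proof}
By \eqref{eq:goal} at $T=T_*$, the ratio $E(R)/R$ is largest on $(0,R_*]$. There it equals $(\lambda_\infty+o(1))\Delta^2/2$. Also $d(\rho_0\|\rho_1)=(1+o(1))\Delta^2/2$ and $R_*\to\varphi(T_\infty)$.
\end{proof}

\section{The numerical inequality behind Theorem~\ref{thm:weak}}\label{sec:num}

In this section $T=T_\infty$, and all functions take their limiting forms. Thus
\begin{gather*}
\calL_\infty(a,b)=w(a)m(b)-\calA(a)-\calB(b),\qquad m(b)=b+k(b),\\
\calA(a)=1.03\,\big(\varphi(a)-\varphi(\sigma a)\big)-\mu a,\\
\calB(b)=\lambda_B\varphi(b)+(\mu-0.036)\,b-\max\{\omega,\ell\}(\sqrt b).
\end{gather*}
To five decimals, $(1-\sigma T)^2=0.21186$, $\mu=0.04915$, $\lambda_B=0.42180$, and
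\[
\omega(r)=0.49363\,r^2-1.03\,\varphi(\sigma r^2),\qquad\ell(r)=0.26090\,r-0.08481 .
\]
By construction, $(T,T)$ is a critical point with value zero. We have $\calB(T)=0.11904$ and $\calB'(T)=w(T)=0.45168$.

\begin{lemma}\label{lem:num}
On $[0,1]^2$, the function $\calL_\infty$ is negative except at $(0,0)$ and $(T,T)$. Both partial derivatives are negative at $(0,0)$, and the Hessian is negative definite at $(T,T)$.
\end{lemma}
\begin{proof}
We first bound $\calA$. Its power series gives
\[
(1-\sigma a)\calA(a)=0.18260\,a-0.04056\,a^2-0.00431\,a^3+\cdots .
\]
The omitted coefficients are positive, since from the fourth onward each coefficient of $\calA$ exceeds $\sigma$ times the previous one. Hence $\calA\ge0.69w$ for $a\le0.8$. The function $P=((1-\sigma a)\calA)''$ is convex, with $P(0)<0$, $P(0.8)>0.06$ and $P(0.9)>0.46$. Also
\[
\frac{d^2\calA}{dw^2}=\frac{(1-\sigma a)^3P(a)}{(1-\sigma T)^4}.
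\]
So $\calA$ is convex in $w$ for $a\ge0.8$, and $d^2\calA/dw^2\ge0.9$ for $a\ge0.9$. Its tangent at $a=0.9$ is $0.7054w-0.0013$, and its tangent at $a=T$ is $Tw-\calB(T)$. The first exceeds $0.69w$ for $a\ge0.8$, and the second is below $0.69w$ for $a\le0.8$. Therefore, for all $a$,
\begin{equation}\label{eq:A}
\calA\ge\max\{0.69\,w,\ Tw-\calB(T)\}.
\end{equation}

Next, $\ell(\sqrt{0.4})=0.0802>0.0796=\omega(\sqrt{0.4})$. So on $[0.4,1]$ the maximum in $\calB$ is attained by $\ell$, and
\begin{equation}\label{eq:B}
\calB''(b)=\lambda_B\varphi''(b)+0.0652\,b^{-3/2}>0 .
\end{equation}

\paragraph{$a\ge0.9$, $b\ge0.94$.} Here $m(b)=b$ and $\calB''\ge1.6$. Since $0.9\cdot1.6>1$, the function $\calL_\infty$ is strongly concave in $(w,b)$. This settles the region and the claim about the Hessian.

\paragraph{$a\le0.9$, $b\ge0.94$.} Here $w\le0.378$. By \eqref{eq:A} and the tangent to $\calB$ at $T$,
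\[
\calL_\infty\le0.378\,(b-0.69)-\calB(T)-w(T)(b-T)<-0.005 .
\]

\paragraph{$b\le0.94$.} Here $m(b)<T$, and \eqref{eq:A} gives $\calL_\infty\le f(b)-\calB(b)$, where $f=0.409\,(m-0.69)_+$. The power series of $\varphi$, applied to the two branches of $\calB$, gives
\[
\calB(b)\ge\min\big\{0.013\,b+0.061\,b^2,\ \ 0.224\,b-0.261\sqrt b+0.0848\big\}.
\]
The second expression is always above $0.008$. We have $f=0$ on $[0,1/3]$ and $f<0.006$ on $[1/3,0.4]$. So $\calB>f$ on $(0,0.4]$.

On $[0.4,0.94]$ the function $f$ is convex. On a subinterval of length $l$, the difference $\calB-f$ is therefore at least its smaller endpoint value minus $l^2\max\calB''/8$. We bound the maximum by evaluating the two terms of \eqref{eq:B} at opposite endpoints. The table shows that $\calB>f$ throughout.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$b$&0.40&0.64&0.75&0.84&0.91&0.94\\
\midrule
$\calB(b)$&0.0162&0.0398&0.0574&0.0760&0.0940&0.1033\\
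$f(b)$&0.0053&0.0352&0.0533&0.0720&0.0913&0.1023\\
bound on $l^2\max\calB''/8$, interval ending at $b$&&0.0036&0.0008&0.0008&0.0008&0.0002\\
\bottomrule
\end{tabular}
\end{center}
Finally, $m(0)<0.62$, so $\calL_\infty(a,0)\le-0.07\,w(a)$. Together with $\calB'(0)>0.013$, this settles the edge $b=0$ and the partial derivatives at the origin.
\end{proof}

\end{document}
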